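# Random Quadratic Forms with Feedback: Gordon's Constant and Gaussian Equivalence for Adaptive Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform bounds on random quadratic forms have been extended to matrices with dependent rows, but only up to unspecified constant factors. We ask whether dependence really multiplies the Gaussian width in such bounds or only adds to it. We study matrices whose rows are generated with arbitrary feedback, each row being conditionally sub-Gaussian and within Rényi divergence $\kappa$ of a standard Gaussian. Smoothed contextual bandits produce such matrices under every learner and adversary. We show that Gordon's theorem holds for them with leading constant one, for every set whose squared width is large compared with $1+\kappa$. This condition is optimal. We also show that, up to a rotation and an operator norm error $\varepsilon\sqrt n$, such a matrix is a Gaussian design collected in a bounded number of rounds. If the rows are conditionally isotropic, it is an i.i.d. Gaussian matrix in this sense, throughout the optimal range $\kappa=o(n)$. As an application, we find the exact worst-case sample size for the restricted eigenvalue condition in smoothed bandits.

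## 1 Introduction

Many guarantees in high-dimensional statistics and randomized algorithms depend on how well a random matrix $X\in\mathbb R^{n\times p}$ preserves the lengths of the vectors in a set $T$. The Restricted Isometry Property (RIP), the Johnson-Lindenstrauss (J-L) Lemma and restricted eigenvalue conditions all follow from bounds on
$$C_T(X)=\sup_{u\in T}\big|\,\|Xu\|^2-\mathbb E\|Xu\|^2\big| .$$

For a standard Gaussian matrix and a set $T$ of unit vectors, Gordon's theorem [7] gives, with high probability,
$$\sup_{u\in T}\big|\,\|Xu\|-\sqrt n\,\big|\le w(T)+O(1), \tag{1}$$
where $w(T)$ is the Gaussian width. The coefficient one in (1) is what locates exact recovery thresholds [1, 4]. Sharp results also exist for other matrices with independent entries [13]. Bounds based on chaining [9, 11] cover many more models, but lose a constant factor.

Banerjee, Gu, Sivakumar and Wu [2] extended the chaining bounds to entries that are independent given a latent process. One of their motivating examples, developed in [14], is the smoothed contextual bandit of [8]. There each row is one of $k$ Gaussian-perturbed contexts, and both the adversary and the learner react to the whole past. The bounds of [2] have the same order as in the independent case, so they do not reveal what the dependence costs. *Does feedback multiply the width in (1), or does it only add to it?*

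The closest work we know is by Manikantan and Bhattacharjee [12]. For selection among $k$ standard Gaussian vectors, they couple $X$ row by row to a Gaussian matrix, with expected squared Frobenius error at most $2n\log k$. This determines the bulk spectrum. However, the error is of order $\sqrt n$, so it does not determine the extreme values of $\|Xu\|$. They treat extremes for special rules: a fixed selection direction, and linear scores with two arms.

In this paper we show that the cost is additive. Let $v(u)^2$ be the sum of the conditional second moments of the entries of $Xu$. Let $\kappa$ bound the conditional Rényi divergence of each row from a standard Gaussian. Our main result implies that, with high probability,
$$\big|\,\|Xu\|-v(u)\big|\le(1+\varepsilon)\,w(T)+O_\varepsilon(\sqrt{1+\kappa}) \tag{2}$$
for all $u\in T$ with $v(u)\gtrsim\sqrt n$. No relation between $n$, $p$ and $w(T)$ is needed, and the sub-Gaussian constant enters only the last term. A second result replaces $X$ by a Gaussian design in operator norm.

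There are two kinds of implications (Section 4). For bandit designs, we obtain the exact worst-case restricted eigenvalue threshold. With two arms it is $w(T)^2/(1-2/\pi)$. For conditionally isotropic designs, the Gaussian RIP constants and the Gaussian phase transition for convex recovery are unchanged by feedback.

The analysis splits $X$ into a small residual and a matrix that is exactly Gaussian outside a few adaptively chosen directions. The split combines Föllmer's coupling [10] with the deflation step of online PCA [3]. The residual is handled by generic chaining [15], in the manner of [11]. For the other part, we show that predictable columns do not affect the law of a Gaussian Gram matrix once their own Gram matrix is fixed. This extends to quadratic statistics a known device for linear ones, namely completing a martingale to a deterministic bracket (see, e.g., [6]). It lets us apply Gordon's comparison to one block of rows at a time. Section 3 presents the argument, and the technical proofs are in the appendices.

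**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. We write $B_2^p$ for the unit ball, $\gamma_p=N(0,I_p)$, and $w(T)=\mathbb E\sup_{u\in T}\langle h,u\rangle$ with $h\sim\gamma_p$. For an orthogonal projection $P$, let $P^\perp=I-P$. The letter $C$ denotes constants that may change from line to line. Each is at most an absolute power of the sub-Gaussian constant $L\ge2$. We enlarge probability spaces by independent randomness when needed.

## 2 Setup and Preliminaries

Let the rows $x_1,\dots,x_n$ of $X$ be adapted to a filtration $(\mathcal F_t)$, and write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. We call $X$ an *adaptive design* if, for every $t$:

- **(AD-1)** $\mathbb E_{t-1}\exp(\langle x_t,u\rangle^2/L^2)\le2$ for every unit vector $u$.
- **(AD-2)** Given $\mathcal F_{t-1}$, the row $x_t$ has a density $f_t$ with respect to $\gamma_p$, and $\int f_t^2\,d\gamma_p\le e^\kappa$.

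No conditional independence is assumed, and the rows need not be centered. Condition (AD-2) has no counterpart in [2]. We will see that (2) fails without it.

By Cauchy-Schwarz, (AD-2) gives $\mathbb E_{t-1}e^{\langle x_t,u\rangle^2/8}\le2^{1/4}e^{\kappa/2}$. Jensen's inequality then gives (AD-1) with $L^2=8(1+\kappa)$. We keep $L$ separate because it can be much smaller.

Define
$$\Sigma_t=\mathbb E_{t-1}x_tx_t^\top,\qquad v(u)=\Big(\sum_{t=1}^nu^\top\Sigma_tu\Big)^{1/2}.$$
Under dependence, $v(u)^2$ must replace $\mathbb E\|Xu\|^2$. For example, let an initial coin toss decide whether the entries of the first column have variance $1/2$ or $3/2$. Then $\|Xe_1\|^2$ misses its mean by about $n/2$. This example also meets the hypotheses of [2], so the bound there has to be read with conditional centering.

**Smoothed bandit designs.** In round $t$, an adversary picks $\mathcal F_{t-1}$-measurable vectors $\mu_t^1,\dots,\mu_t^k\in B_2^p$. The learner sees the contexts $\mu_t^i+\sigma g_t^i$, where the $g_t^i\sim\gamma_p$ are fresh and independent, and selects one by any rule. Let $x_t$ be the selected context divided by $\sigma$. Put $\theta_k=\mathbb E\min_{i\le k}z_i^2$ for independent $z_i\sim N(0,1)$.

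**Proposition 1.** *A smoothed bandit design satisfies (AD-2) with $\kappa=2\log k+\sigma^{-2}$, and $\Sigma_t\succeq\theta_kI$.*

*Proof.* The density $f_t$ is at most the sum of the $k$ candidate densities, and each of these has $L^2(\gamma_p)$ norm at most $e^{1/(2\sigma^2)}$. For a unit vector $u$, we have $\langle x_t,u\rangle^2\ge\min_i(b_i+z_i)^2$ with predictable $b_i$. Finally, $|b_i+z_i|$ stochastically dominates $|z_i|$. ∎

Besides Gaussian concentration, we use three standard facts.

**(F1) Bernstein's inequality for martingales** (cf. [5]). Let $\zeta_t$ be adapted and $\omega_t$ predictable, with $\mathbb E_{t-1}|\zeta_t|^q\le\frac{q!}2\omega_tb^{q-2}$ for all integers $q\ge2$. For fixed $\omega,x>0$,
$$\mathbb P\Big(\Big|\sum_t(\zeta_t-\mathbb E_{t-1}\zeta_t)\Big|>\sqrt{2\omega x}+bx,\ \ \sum_t\omega_t\le\omega\Big)\le2e^{-x}.$$
With a $1/4$-net, it follows that $N\ge r$ adapted vectors $a_t\in\mathbb R^r$ satisfying (AD-1) obey
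$$\Big\|\sum_{t\le N}(a_ta_t^\top-\mathbb E_{t-1}a_ta_t^\top)\Big\|\le C\sqrt{Nr}\quad\text{with probability at least }1-e^{-r}. \tag{3}$$

**(F2) Talagrand's comparison** [11, 15]. Suppose $Z_0=0$ and $\|Z_u-Z_{u'}\|_{\psi_2}\le b\|u-u'\|$ on $T\cup\{0\}\subset B_2^p$. For $x\ge1$, we have $\sup_T|Z_u|\le Cb(w(T)+\sqrt x)$ with probability at least $1-e^{-x}$.

**(F3) The Slepian-Gordon comparison** [7]. Let $G\in\mathbb R^{N\times p}$, $\xi\in\mathbb R^N$ and $h\in\mathbb R^p$ be independent and standard Gaussian. For any finite family $(b_i,y_i,c_i)\in\mathbb R^N\times\mathbb R^p\times\mathbb R$,
$$\mathbb P\big(\exists i:\|b_i+Gy_i\|>c_i\big)\le2\,\mathbb P\big(\exists i:\big\|b_i+\|y_i\|\xi\big\|+\langle h,y_i\rangle>c_i\big).$$
The same holds with "$<c_i$" in both events. Also, $\mathbb E\sup_T\|Gu\|\le\sqrt N+w(T)$ for $T\subset B_2^p$.

These statements come from comparing $\langle z,Gy_i\rangle+g_0\|y_i\|$ with $\|y_i\|\langle z,\xi\rangle+\langle h,y_i\rangle$ over unit vectors $z$, where $g_0\sim N(0,1)$ is independent. The covariances differ by $(1-\langle z,z'\rangle)(\|y_i\|\|y_j\|-\langle y_i,y_j\rangle)$, which is nonnegative and vanishes for $i=j$. The factor 2 comes from fixing the sign of $g_0$.

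## 3 Main Results

Throughout, $X$ is an adaptive design, $T\subset B_2^p$ is nonempty, $w=w(T)$, $s\ge1$ and $K=\kappa+s$. By continuity and monotone convergence, we may take $T$ finite in the proofs.

### 3.1 The Main Result: Warm-up

Fix an integer $J\ge1$ and set
$$m=n/J,\qquad r=\lceil12JK\rceil .$$
In Sections 3.1–3.3 we assume $m\ge4r$. Split the rows into consecutive blocks $I_1,\dots,I_J$ of lengths $m_j\in[m/2,2m]$. The first step, proved in Appendix A, shows that feedback has a large effect in only a few directions.

**Lemma 1.** *After adding independent randomness to the filtration, there are adapted vectors $g_t$ and orthogonal projections $P_j$ of rank at most $r$, with $P_j$ known before block $j$, such that:*

1. *For $t\in I_j$, the law of $g_t$ given $\mathcal F_{t-1}$ and $P_jx_t$ is $\gamma_p$.*
2. *Let $\tilde x_t=P_jx_t+P_j^\perp g_t$ and $d_t=x_t-\tilde x_t$. The event*
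$$\Omega_0=\Big\{\Big\|\sum_{t=1}^n(d_td_t^\top+\mathbb E_{t-1}d_td_t^\top)\Big\|\le Cm\Big\}$$
*has probability at least $1-(J+1)e^{-r}$.*

Both $d_t$ and $\tilde x_t$ satisfy (AD-1) with constant $2L$. Let $\tilde X$ have rows $\tilde x_t$, and let $\tilde v(u)^2=\sum_t\mathbb E_{t-1}\langle\tilde x_t,u\rangle^2$. By Minkowski's inequality, on $\Omega_0$,
$$\|X-\tilde X\|\le C\sqrt m,\qquad \sup_{u\in B_2^p}|v(u)-\tilde v(u)|\le C\sqrt m. \tag{4}$$
The quadratic form splits as
$$\|Xu\|^2-v(u)^2=\Delta(u,u)+\big(\|\tilde Xu\|^2-\tilde v(u)^2\big), \tag{5}$$
where, with $z_t=x_t+\tilde x_t$,
$$\Delta(u,u')=\sum_t\big(\langle d_t,u\rangle\langle z_t,u'\rangle-\mathbb E_{t-1}\langle d_t,u\rangle\langle z_t,u'\rangle\big).$$
We call the two terms in (5) the residual term and the Gaussian term. Fix $\eta\in[J^{-1/4},1]$.

### 3.2 The Residual Term

The bound (4) alone is too weak when $w\ll\sqrt m$. Chaining gives a bound on the right scale, and the factor $\eta$ makes its loss of constants harmless. The proof is in Appendix B.1.

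**Proposition 2.** *Outside an event of probability $e^{-r}$, on $\Omega_0$,*
$$\sup_{u\in T}|\Delta(u,u)|\le C\eta\sqrt n\,(w+\sqrt r).$$

### 3.3 The Gaussian Term

Write $P_j=U_jU_j^\top$, where $U_j\in\mathbb R^{p\times r}$ has orthonormal columns followed by zero columns. Block $j$ of $\tilde X$ is
$$\tilde X_j=A_jU_j^\top+G_jP_j^\perp,$$
where $A_j$ has rows $a_t=U_j^\top x_t$ and $G_j$ has rows $g_t$.

**Definition 1.** Matrices $A\in\mathbb R^{N\times r}$ and $G\in\mathbb R^{N\times p}$ form a *predictable pair* if each row $g_t$ is standard Gaussian and independent of $(a_1,\dots,a_t,g_1,\dots,g_{t-1})$.

Given the past before block $j$, the pair $(A_j,G_j)$ is predictable. We cannot apply (F3) directly, because $A_j$ depends on $G_j$. The next identity removes this dependence. For $\Lambda\succeq0$, let $A_\Lambda$ denote $\Lambda^{1/2}$ with the appropriate number of zero rows appended.

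**Lemma 2.** *Let $(A,G)$ be a predictable pair with $N\ge r$, and suppose $A^\top A=\Lambda$ is deterministic. Then $[A,G]$ and $[A_\Lambda,G]$ have identically distributed Gram matrices.*

*Proof.* Let $\Theta\in\mathbb R^{p\times p}$ be symmetric with $\|\Theta\|<1$, and let $H\in\mathbb R^{p\times r}$. Given $a_t$ and the earlier rows, the mean of $\exp(g_t^\top Ha_t-\frac12g_t^\top\Theta g_t)$ is
$$\det(I+\Theta)^{-1/2}\exp\big(\tfrac12a_t^\top H^\top(I+\Theta)^{-1}Ha_t\big).$$
Dividing each exponential by its conditional mean and multiplying over $t$ gives a random variable of mean one. The product of the conditional means is deterministic. Hence
$$\mathbb E\,e^{\operatorname{tr}(HA^\top G)-\frac12\operatorname{tr}(\Theta G^\top G)}=\det(I+\Theta)^{-N/2}\,e^{\frac12\operatorname{tr}(H^\top(I+\Theta)^{-1}H\Lambda)}.$$
So the moment generating function of $(A^\top G,G^\top G)$ is finite near the origin and is the same for $A$ as for $A_\Lambda$. ∎

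In Appendix B.2 we combine Lemma 2 with (F3) and replace the blocks one at a time. This gives a bound with coefficient one in front of $w$. Let
$$M(u)^2=\sum_{j=1}^J\big(\|A_jU_j^\top u\|^2+m_j\|P_j^\perp u\|^2\big).$$

**Proposition 3.** *With probability at least $1-(J+1)e^{-r}$, every $u\in T$ satisfies $|M(u)^2-\tilde v(u)^2|\le C\sqrt{nJr}$ and*
$$\Big|\sqrt{\|\tilde Xu\|^2+\eta^2n}-\sqrt{M(u)^2+\eta^2n}\,\Big|\le W:=w+C\sqrt{Jr}/\eta .$$

### 3.4 The Main Result

**Theorem 1.** *Let $X$ be an adaptive design, $T\subset B_2^p$ and $s\ge1$. Put*
$$\delta=C\big(w(T)^{5/6}(\kappa+s)^{1/12}+\sqrt{\kappa+s}\big).$$
*With probability at least $1-e^{-s}$, every $u\in T$ satisfies*
$$\big(v(u)-w(T)-\delta\big)_+^2-\delta\sqrt n\ \le\ \|Xu\|^2\ \le\ \big(v(u)+w(T)+\delta\big)^2+\delta\sqrt n .$$

*Proof.* Take $\eta=\min\{1,(\sqrt K/w)^{1/6}\}$, $J=\lceil\eta^{-4}\rceil$ and $\delta_0=\eta w+\eta^{-5}\sqrt K$. Then $\delta_0\le2(w^{5/6}K^{1/12}+\sqrt K)$ and $\sqrt{Jr}/\eta\le C\delta_0$.

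Suppose first that $n<4Jr$. Apply Lemma 3 of Appendix A to each row with $P=0$, and then apply Lemma 4. This gives $X=G+D$, with $G$ standard Gaussian and $\|D\|\le C\sqrt{n+K}$ outside an event of probability $e^{-s}/2$. By (F3) and concentration, $\sup_T\|Xu\|\le w+C\delta_0$ with probability at least $1-e^{-s}$. Also $v(u)\le L\sqrt n\le C\delta_0$, so both bounds hold.

Now suppose $n\ge4Jr$. The conclusions of Lemma 1 and Propositions 2 and 3 hold together outside an event of probability $(2J+3)e^{-r}\le e^{-s}$. By (5),
$$\big|(\|Xu\|^2-v^2)-(\|\tilde Xu\|^2-M^2)\big|\le C\delta_0\sqrt n .$$
Let $\bar M=\sqrt{M^2+\eta^2n}$. Proposition 3 places $\|\tilde Xu\|^2-M^2$ in $[-\psi_-(\bar M),\psi_+(\bar M)]$, where
$$\psi_+(y)=(y+W)^2-y^2,\qquad\psi_-(y)=y^2-(y-W)_+^2 .$$
Both functions are $2W$-Lipschitz on $[0,\infty)$. By (4),
$$|\bar M-v|\le\frac{|M^2-\tilde v^2|}{\eta\sqrt n}+\eta\sqrt n+|\tilde v-v|\le C(\delta_0+\eta\sqrt n).$$
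Since $\eta W\le C\delta_0$, we obtain
$$(v-W)_+^2-C\delta_0(\sqrt n+W)\le\|Xu\|^2\le(v+W)^2+C\delta_0(\sqrt n+W).$$
In the upper bound, $C\delta_0W$ is absorbed into the square by increasing $W$ by $C\delta_0$. The claimed lower bound is trivial unless $W\le v$, and in that case $W\le L\sqrt n$. Since $W\le w+C\delta_0$, the theorem follows. ∎

**Corollary 1.** *Let $\varepsilon,\theta\in(0,1]$. With probability at least $1-e^{-s}$, every $u\in T$ with $v(u)^2\ge\theta n$ satisfies*
$$\big|\,\|Xu\|-v(u)\big|\le(1+\varepsilon)w(T)+C'\sqrt{\kappa+s},$$
*where $C'$ depends only on $L$, $\theta$ and $\varepsilon$.*

*Proof.* Put $\delta'=\delta/\sqrt\theta$, so that $\delta\sqrt n\le\delta'v$. Put $b=2\delta'+\sqrt{2\delta'(w+\delta)}$ and $y=v-w-\delta$. The upper bound in Theorem 1 gives $\|Xu\|\le v+w+\delta+b$.

If $y\ge b$, then $\delta'v\le by/2+b^2/2\le by$, so $\|Xu\|^2\ge y^2-by\ge(y-b)^2$. If $y<b$, then $\|Xu\|\ge y-b$ trivially. Finally, Young's inequality gives $\delta+b\le\varepsilon w+C'\sqrt K$. ∎

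The leading term is that of (1), so it cannot be improved. The term $\sqrt\kappa$ is also necessary. Take i.i.d. $N(0,\frac32I_p)$ rows, for which $L=2$ and $\kappa=\frac p2\log\frac43$. For $T=S^{p-1}$ and $n=p\to\infty$, the deviation is $(\sqrt{3/2}+o(1))\,w(T)$. So the constant one fails when $\kappa$ is comparable to $w(T)^2$.

### 3.5 Gaussian Equivalence

The same tools describe the whole matrix. Call $Y$ a *$J$-round Gaussian design* if it consists of blocks $Y_1,\dots,Y_J$ adapted to a filtration $(\mathcal H_j)$ with the following property. Given $\mathcal H_{j-1}$, the $m_j$ rows of $Y_j$ are i.i.d. $N(0,\Xi_j)$, for an $\mathcal H_{j-1}$-measurable matrix $\Xi_j$.

**Theorem 2.** *Let $X$ be an adaptive design, $\varepsilon\in(0,1]$ and $s\ge1$. In each case below, $X$ can be coupled with a matrix $Y$ and a random orthogonal matrix $O$ so that, with probability at least $1-e^{-s}$,*
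$$\|X-OY\|\le\varepsilon\sqrt n .$$

*(a) If $\Sigma_t=I$ for all $t$ and $n\ge C\varepsilon^{-8}(\kappa+s)$, then $Y$ can be taken with i.i.d. $N(0,1)$ entries.*

*(b) If $n\ge C\varepsilon^{-9}(\kappa+s)^2$, then $Y$ can be taken to be a $J$-round Gaussian design with $J\le C\varepsilon^{-2}$ and $\operatorname{rank}(\Xi_j-I)\le C\varepsilon^{-2}(\kappa+s)$. On the same event, $\|\sum_jm_j\Xi_j-\sum_t\Sigma_t\|\le\varepsilon n$.*

The proof is in Appendix C. The dimension $p$ does not appear, and one coupling serves all sets $T$ at once.

The range $\kappa=o(n)$ in (a) is optimal. Take independent rows $\lambda_tg_t$, with $\lambda_t^2$ uniform on $\{1/2,3/2\}$ and $p=\lfloor cn\rfloor$ for any fixed $c>0$. These rows are isotropic, with $L=2$ and $\kappa\le cn$. The quantity $p^{-1}\|X^\top X/n-I\|_F^2$ tends to $c\,\mathbb E\lambda_1^4=5c/4$, while for a standard Gaussian matrix it tends to $c$. Both matrices have norm $O(\sqrt n)$, so a coupling with error $o(\sqrt n)$ would force equal limits.

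## 4 Implications of the Main Results

### 4.1 Restricted Eigenvalues for Smoothed Bandits

**Corollary 2.** *Fix $k$, $\sigma$ and $\varepsilon$. For every adversary, learner and $T\subset S^{p-1}$, with probability at least $1-e^{-s}$,*
$$\inf_{u\in T}\|Xu\|\ge\sqrt{\theta_kn}-(1+\varepsilon)w(T)-C_{k,\sigma,\varepsilon}\sqrt s .$$
*As $w(T)\to\infty$, the worst-case number of rounds needed for $\ker X$ to miss $T$ is $(1+o(1))\,w(T)^2/\theta_k$.*

*Proof.* The inequality follows from Proposition 1 and Corollary 1.

For necessity, let all $\mu_t^i=0$ and select the context whose first coordinate is smallest in absolute value. Then $X=[b,G]$, where $G$ is standard Gaussian and $\|b\|=\sqrt{\theta_kn}+O_{\mathbb P}(1)$. Take
$$T=\big\{(\sqrt{1-\|y\|^2},\,y):\|y\|\le\omega/\sqrt p\big\}.$$
Let $p\to\infty$ with $n$ and $\omega$ fixed. Then $w(T)\to\omega$, and all $n$ singular values of $G/\sqrt p$ tend to one. If $\|b\|<\omega$, then $Gy=-b$ has a solution with $\|y\|\le\omega/\sqrt p$, with probability tending to one. Normalizing $(1,y)$ gives a point of $T\cap\ker X$. ∎

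For example, $\theta_2=1-2/\pi$. The extremal learner uses a fixed rule. Thus, in the worst case over sets of a given width, feedback costs nothing to leading order.

The centered perturbations studied in [2] are also covered. They arise from the same model with a common shift of norm at most $\sigma\sqrt{2\log k}$, so they satisfy (AD-2) with $\kappa=4\log k$.

### 4.2 J-L, RIP and Convex Recovery

Here we assume $\Sigma_t=I$ and keep $L$ fixed. For example, one may select among $k$ standard Gaussian vectors the one minimizing $\|Q_tg\|_\infty/\|g\|$, where the orthogonal matrix $Q_t$ depends arbitrarily on the past.

Corollary 1 gives distortion at most $(1+o(1))\bar w/\sqrt n$ on any $T\subset S^{p-1}$ with $w(T)\le\bar w$, provided $1+\kappa=o(\bar w^2)$. For J-L on $N$ vectors, take $\bar w=\sqrt{2\log N}$. For RIP of order $q$, take $\bar w=\sqrt q+\sqrt{2q\log(ep/q)}$. Theorem 2 also transfers the exact Gaussian behavior on sets where (1) is not tight.

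**Corollary 3.** *Let $n\to\infty$ with $\kappa=o(n)$. There is a coupling with a standard Gaussian matrix $Y$ such that*
$$\sup_{u\in S^{p-1}}\big|\,\|Xu\|-\|Yu\|\,\big|=o_{\mathbb P}(\sqrt n).$$
*Moreover, let $\mathcal K$ be a closed convex cone that is not a subspace, let $T=\mathcal K\cap S^{p-1}$, and fix $c>0$. Then $\mathbb P(\ker X\cap\mathcal K=\{0\})$ tends to one if $w(T)\le(1-c)\sqrt n$, and to zero if $w(T)\ge(1+c)\sqrt n$.*

*Proof.* The first claim is Theorem 2(a). If $w(T)\le(1-c)\sqrt n$, combine it with (1).

If $w(T)\ge(1+c)\sqrt n$, Gordon's inequality $\mathbb E\min_{\|y\|=1}\max_{u\in T}\langle y,Yu\rangle\ge w(T)-\sqrt n$ applies. This functional is 1-Lipschitz in operator norm and invariant under left rotations. Hence it is positive for $X$ with probability tending to one. The convex cone $X\mathcal K$ then lies in no half-space, so it equals $\mathbb R^n$. Choose $u\in\mathcal K$ with $-u\notin\mathcal K$, and $u'\in\mathcal K$ with $Xu'=-Xu$. Then $u+u'$ is a nonzero element of $\mathcal K\cap\ker X$. ∎

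## 5 Conclusions

For adaptive designs with nearly Gaussian rows, dependence changes the centering of the quadratic form and adds a lower-order term. It does not change the coefficient of the Gaussian width.

Three questions remain open here. We do not know whether $\varepsilon$ can be set to zero in Corollary 1. We do not know whether Theorem 2(b) holds for all $\kappa=o(n)$. We have also not treated the structured matrices of [2], such as Toeplitz designs, whose rows do not satisfy (AD-2).

## Appendix A: Decomposition of Adaptive Designs

### A.1 Coupling One Row

**Lemma 3.** *Let $x$ have density $f$ with respect to $\gamma_p$, and let $P$ be an orthogonal projection. There is a coupling of $x$ with $g\sim\gamma_p$ such that $g$ is independent of $Px$ and*
$$\mathbb E\exp\big(\|P^\perp(x-g)\|^2/12\big)\le\Big(\int f^2d\gamma_p\Big)^{1/3}.$$

*Proof.* First let $P=0$. Following Föllmer (see [10]), weight Wiener measure by $f(V_1)$, where $V$ is the coordinate process. Under the new measure, $V_1$ has the law of $x$. By Girsanov's theorem, $V_t=B_t+\int_0^tb_\tau\,d\tau$ for a Brownian motion $B$, and
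$$\log f(V_1)=N+Q/2,\qquad N=\int_0^1\langle b_t,dB_t\rangle,\quad Q=\int_0^1\|b_t\|^2dt.$$
Thus $\mathbb Ee^{N+Q/2}=\int f^2d\gamma_p$. The exponential supermartingale gives $\mathbb Ee^{-N/2-Q/8}\le1$. Now
$$e^{\|V_1-B_1\|^2/12}\le e^{Q/12}=(e^{N+Q/2})^{1/3}(e^{-N/2-Q/8})^{2/3},$$
and Hölder's inequality proves the claim.

For general $P$, apply this on the range of $P^\perp$, conditionally on $Px=a$, and draw $Pg$ independently. Let $F_i(a)=\int f(a,y)^i\,d\gamma(y)$. The expectation is at most
$$\int(F_2/F_1^2)^{1/3}F_1\,d\gamma=\int F_2^{1/3}F_1^{1/3}\,d\gamma\le\Big(\int F_2\,d\gamma\Big)^{1/3},$$
by Hölder's inequality and $\int F_1\,d\gamma=1$. ∎

When Lemma 3 is applied to conditional laws, we choose optimal couplings measurably [16, Corollary 5.22]. We then generate $g_t$ from $x_t$, the past and fresh randomness. This leaves the conditional laws of later rows unchanged.

### A.2 The Residual Within a Block

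The next bound is a PAC-Bayesian argument in the style of [17].

**Lemma 4.** *Let the adapted rows $d_1,\dots,d_N$ of $D$ satisfy (AD-1) with constant $2L$, and suppose $\mathbb E_{t-1}e^{\|d_t\|^2/12}\le e^{\kappa/3}$. Then $\|D\|\le C\sqrt{N+\kappa+x}$ with probability at least $1-e^{-x}$.*

*Proof.* Fix a unit vector $y\in\mathbb R^N$ and put $x'=x+N\log5$. For $\zeta\in\mathbb R^p$, let
$$\Psi(\zeta)=\sum_t\big(y_t\langle d_t,\zeta\rangle-\log\mathbb E_{t-1}e^{y_t\langle d_t,\zeta\rangle}\big),$$
so that $\mathbb Ee^{\Psi(\zeta)}=1$. Let $\pi_z$ be the Gaussian law with mean $z$ and covariance $I/12$. By Markov's inequality, $\int e^\Psi d\pi_0\le e^{x'}$ with probability at least $1-e^{-x'}$. On this event, the entropy inequality gives $\int\Psi\,d\pi_z\le6\|z\|^2+x'$ for all $z$.

By Jensen's inequality and Cauchy-Schwarz,
$$\int\log\mathbb E_{t-1}e^{y_t\langle d_t,\zeta\rangle}d\pi_z(\zeta)\le\log\mathbb E_{t-1}e^{y_t\langle d_t,z\rangle+y_t^2\|d_t\|^2/24}\le C\big(|y_t|\|z\|+y_t^2\|z\|^2\big)+y_t^2\kappa/6.$$
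Summing over $t$ gives $\langle D^\top y,z\rangle\le C(\sqrt N\|z\|+\|z\|^2)+\kappa+x'$ for all $z$. Taking $\|z\|=\sqrt{N+\kappa+x'}$ yields $\|D^\top y\|\le C\sqrt{N+\kappa+x}$. A union bound over a $1/2$-net of size at most $5^N$ finishes the proof. ∎

### A.3 Proof of Lemma 1

Let $H_0=0$, and let $H_j$ be the sum of $d_td_t^\top+\mathbb E_{t-1}d_td_t^\top$ over the first $j$ blocks. Let $P_j$ be the spectral projection of $H_{j-1}$ for $(m,\infty)$ if its rank is at most $r$, and let $P_j=0$ otherwise. For $t\in I_j$, generate $g_t$ by Lemma 3, conditionally on $\mathcal F_{t-1}$. This gives the first assertion, and $\mathbb E_{t-1}e^{\|d_t\|^2/12}\le e^{\kappa/3}$.

Jensen's inequality gives $\mathbb E_{t-1}\|d_t\|^2\le4\kappa$. Markov's inequality gives $\sum_t\|d_t\|^2\le4\kappa n+12r$ outside an event of probability $e^{-r}$. In that case
$$\operatorname{tr}H_J\le(8\kappa+12)n\le12Kn\le rm,$$
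so all the spectral projections have rank at most $r$.

On this event, $H_{j-1}$ commutes with $P_j$ and has norm at most $m$ on the range of $P_j^\perp$. The increment $H_j-H_{j-1}$ is supported on that range. Therefore
$$\|H_j\|\le\max\{\|H_{j-1}\|,\ m+\|H_j-H_{j-1}\|\}.$$
By Lemma 4 and the bound $\|\mathbb E_{t-1}d_td_t^\top\|\le C$, each increment has norm at most $Cm$ outside an event of probability $e^{-r}$. Induction gives $\|H_J\|\le Cm$. ∎

## Appendix B: Bounds for Adaptive Designs

### B.1 The Residual Term: Proof of Proposition 2

We claim that for fixed unit vectors $u,u'$ and every $x\ge1$,
$$\mathbb P\big(\Omega_0\cap\{|\Delta(u,u')|>C\eta\sqrt{nx}\}\big)\le2e^{-x}. \tag{6}$$
Recall that $m\le\eta^4n$.

Suppose $x\le\eta^2n$. Cauchy-Schwarz and the sub-Gaussian moment bounds give
$$\mathbb E_{t-1}|\langle d_t,u\rangle\langle z_t,u'\rangle|^q\le\big(\mathbb E_{t-1}\langle d_t,u\rangle^2\big)^{1/2}\big(\mathbb E_{t-1}\langle d_t,u\rangle^{2q-2}\langle z_t,u'\rangle^{2q}\big)^{1/2}\le\big(\mathbb E_{t-1}\langle d_t,u\rangle^2\big)^{1/2}C^qq!.$$
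So (F1) applies with $b=C$ and $\omega_t=C(\mathbb E_{t-1}\langle d_t,u\rangle^2)^{1/2}$. On $\Omega_0$, we have $\sum_t\omega_t\le C\sqrt{nm}\le C\eta^2n$. Since $x\le\eta\sqrt{nx}$, this proves (6).

Suppose $x>\eta^2n$. By (AD-1) and Markov's inequality, $\sum_t\langle z_t,u'\rangle^2\le C(n+x)$ outside an event of probability $e^{-x}$. On $\Omega_0$, Cauchy-Schwarz then gives
$$|\Delta(u,u')|\le C\sqrt m\sqrt{n+x}\le C\eta\sqrt{nx}.$$

Since $\Delta(u,u)-\Delta(u',u')=\Delta(u-u',u)+\Delta(u',u-u')$, the process $\mathbf 1_{\Omega_0}\Delta(u,u)$ satisfies the hypothesis of (F2) with $b=C\eta\sqrt n$. ∎

### B.2 The Gaussian Term

We use the following operation. To *complete* rows $a_1,\dots,a_N\in\mathbb R^r$ to a fixed $\Lambda\succeq0$, first replace $a_t$ by zero whenever $\sum_{i\le t}a_ia_i^\top\not\preceq\Lambda$, the sum being over the original rows. Let $S\preceq\Lambda$ be the resulting Gram matrix. Then append the $r$ rows of $(\Lambda-S)^{1/2}$. Completion preserves predictability and gives Gram matrix $\Lambda$.

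**Lemma 5.** *Let $(A,G)$ be a predictable pair with $N$ rows, and let $P=UU^\top$ be fixed, with $U$ as in Section 3.3. For $u\in T$, write $\rho=U^\top u$ and $y=P^\perp u$. For $0<\tau\le\beta$, let*
$$Z(u)=\sqrt{\|A\rho+Gy\|^2+\tau}-\sqrt{\|A\rho\|^2+N\|y\|^2+\tau}.$$
*Let $h\sim\gamma_p$, $\xi'\sim\gamma_r$ and $\xi''\sim\gamma_N$ be independent, and put $R=\sqrt{2r}+\|\xi'\|+\big|\|\xi''\|-\sqrt N\big|$. For any real thresholds $c_u$,*
$$\mathbb P\big(\|A\|^2\le\beta,\ \exists u:|Z(u)|>c_u\big)\le16(18\beta/\tau)^{r+1}\,\mathbb P\big(\exists u:|\langle h,u\rangle|+R>c_u\big).$$

*Proof.* **Step 1: a small family of targets.** Let $\alpha=\tau/(6\beta)$. Let $\mathcal L$ consist of the matrices
$$\Lambda=\ell\,ee^\top+(2\beta/\alpha)(I-ee^\top),$$
where $e$ ranges over an $\alpha$-net of $S^{r-1}$ and $\ell$ over the multiples of $\alpha\beta$ in $[0,2\beta]$. We can arrange $|\mathcal L|\le(3/\alpha)^{r+1}$.

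For any $0\preceq S\preceq\beta I$ and $\rho\in B_2^r$, some $\Lambda\in\mathcal L$ satisfies
$$S\preceq\Lambda,\qquad\rho^\top(\Lambda-S)\rho\le\tau. \tag{7}$$
To see this, we may assume $\|\rho\|=1$. Choose $e$ within $\alpha$ of $\rho$, and round $(1+\alpha)e^\top Se$ up to get $\ell$. The first part of (7) follows from
$$S\preceq(1+\alpha)(e^\top Se)\,ee^\top+(1+1/\alpha)\beta(I-ee^\top).$$
For the second part, $\ell\le\rho^\top S\rho+4\alpha\beta$ and $\rho^\top\Lambda\rho\le\ell+2\alpha\beta$.

**Step 2: completion.** Let $\mathcal E_\Lambda$ be the event that some $u\in T$ satisfies $|Z(u)|>c_u$ and (7) with $S=A^\top A$. These events cover the event in the lemma.

Fix $\Lambda$. Complete $A$ to $\bar A$ with Gram matrix $\Lambda$, and append an independent standard Gaussian $G'\in\mathbb R^{r\times p}$ to $G$, giving $\bar G$. Put
$$\bar Z(u)=\|\bar A\rho+\bar Gy\|-\sqrt{\rho^\top\Lambda\rho+N\|y\|^2}.$$
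On $\mathcal E_\Lambda$, no row of $A$ was set to zero. Choose a witness $u$ as a function of $(A,G)$, and let $\tau'=\rho^\top(\Lambda-A^\top A)\rho\le\tau$. With conditional probability at least $1/2$, we have $\|G'y\|\le\sqrt{2r}$. In that case $\bar Z(u)$ is within $\sqrt{2r}$ of the expression defining $Z(u)$, with $\tau'$ in place of $\tau$. Decreasing $\tau$ cannot decrease the absolute value of that expression. Hence
$$\mathbb P(\mathcal E_\Lambda)\le2\,\mathbb P\big(\exists u:|\bar Z(u)|>c_u-\sqrt{2r}\big).$$

**Step 3: comparison.** By Lemma 2, replacing $\bar A$ by $A_\Lambda$ does not change the law of the process $\bar Z$. For $\xi=(\xi',\xi'')$, the triangle inequality gives
$$\Big|\,\big\|A_\Lambda\rho+\|y\|\xi\big\|-\sqrt{\rho^\top\Lambda\rho+N\|y\|^2}\,\Big|\le R-\sqrt{2r}.$$
Applying (F3) to both tails yields
$$\mathbb P(\mathcal E_\Lambda)\le8\,\mathbb P\big(\exists u:|\langle P^\perp h,u\rangle|+R>c_u\big).$$
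Choose a witness for the last event as a function of $(P^\perp h,R)$. Since $Ph$ is symmetric and independent of these variables, $|\langle h,u\rangle|\ge|\langle P^\perp h,u\rangle|$ with conditional probability at least $1/2$. This costs one more factor of 2. Summing over $\mathcal L$ completes the proof. ∎

The right-hand side of Lemma 5 does not depend on $P$. This is what allows the lemma to be iterated over adaptively chosen projections.

*Proof of Proposition 3.* By (3), outside an event of probability $Je^{-r}$, every block satisfies
$$\Big\|A_j^\top A_j-\sum_{t\in I_j}U_j^\top\Sigma_tU_j\Big\|\le C\sqrt{mr}. \tag{8}$$
Lemma 1 gives $\mathbb E_{t-1}\tilde x_t\tilde x_t^\top=P_j\Sigma_tP_j+P_j^\perp$. So (8) implies $|M^2-\tilde v^2|\le CJ\sqrt{mr}=C\sqrt{nJr}$. It also implies $\|A_j\|^2\le\beta:=Cm$.

Take $\tau=\eta^2m$, and let $Z_j$ be the process of Lemma 5 for block $j$. Let $(h_j,R_j)$ be the corresponding auxiliary variables, independent across blocks and independent of the design. For $0\le j\le J$, define
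$$q_j=\mathbb P\Big(\|A_i\|^2\le\beta\ \ \forall i\le j,\quad\exists u\in T:\ \sum_{i\le j}Z_i(u)^2+\sum_{i>j}\big(|\langle h_i,u\rangle|+R_i\big)^2>W^2\Big).$$
Condition on the past before block $j$ and on $(h_i,R_i)_{i>j}$. The condition on $u$ then takes the form $|Z_j(u)|>c_u$, where $c_u$ may be negative. Lemma 5 gives $q_j\le16(18\beta/\tau)^{r+1}q_{j-1}$. Hence $q_J\le e^{CJr\log(2/\eta)}q_0$.

Let $H$ have rows $h_1,\dots,h_J$. On the event defining $q_0$,
$$\sup_{u\in T}\|Hu\|+\Big(\sum_jR_j^2\Big)^{1/2}>W.$$
The left side is a $\sqrt3$-Lipschitz function of a standard Gaussian vector. By (F3), its mean is at most $w+C\sqrt{Jr}$. Gaussian concentration therefore gives $q_J\le e^{-r}$ once the constant in $W$ is large enough.

Finally, $J\tau=\eta^2n$. By the triangle inequality in $\mathbb R^J$, the difference in Proposition 3 is at most $(\sum_jZ_j(u)^2)^{1/2}$. ∎

## Appendix C: Proof of Theorem 2

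It suffices to prove the bounds with $C\varepsilon$ in place of $\varepsilon$. Apply Lemma 1 with $J=\lceil\varepsilon^{-2}\rceil$. The assumptions on $n$ ensure $m\ge4\varepsilon^{-4}r$. In case (b) they also ensure $\varepsilon^2m\ge r^2\log(2/\varepsilon)$.

By (4), $\|X-\tilde X\|\le C\varepsilon\sqrt n$ on $\Omega_0$. So it is enough to construct blocks $Y_j$ and orthogonal matrices $O_j$ with
$$\|\tilde X_j-O_jY_j\|\le C\varepsilon\sqrt m, \tag{9}$$
and to take $O$ block diagonal. We work conditionally on everything generated before block $j$, and drop the index from $A,G,U,P$.

**Step 1: choosing a target.** Let $S$ be the Gram matrix of the first $m_j-r$ rows of $A$, and let $\bar S=\sum_{t\in I_j}U^\top\Sigma_tU$. Apply (3) to these rows and to the whole block. Outside an event of probability $2e^{-r}$,
$$\|S-\bar S\|+\|A^\top A-\bar S\|\le C\varepsilon^2m. \tag{10}$$

In case (a), $\bar S=m_jU^\top U$ is known in advance. Let $\Lambda_*=\bar S+C\varepsilon^2mI$ and $\mathcal L=\{\Lambda_*\}$.

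In case (b), take an $\varepsilon^2m$-net of $\{S':0\preceq S'\preceq CmI\}$ in operator norm, of size at most $(C/\varepsilon^2)^{r^2}$. Let $\mathcal L$ be this net shifted by $\varepsilon^2mI$, and let $\Lambda_*$ be the shift of the net point nearest to $S$.

In both cases, (10) implies $0\preceq\Lambda_*-S\preceq C\varepsilon^2mI$.

**Step 2: removing the feedback.** For $\Lambda\in\mathcal L$, let $A^{(\Lambda)}$ be the completion of the first $m_j-r$ rows of $A$ to $\Lambda$. It has $m_j$ rows, and $(A^{(\Lambda)},G)$ is a predictable pair. Under (10), the matrix $A^{(\Lambda_*)}$ differs from $A$ only in its last $r$ rows, and $\|A^{(\Lambda_*)}-A\|\le C\varepsilon\sqrt m$.

By Lemma 2 and sampling from a conditional law, we can construct a standard Gaussian matrix $G^{(\Lambda)}$ such that $[A^{(\Lambda)},G]$ and $[A_\Lambda,G^{(\Lambda)}]$ have the same Gram matrix. They then differ by a left orthogonal factor. So $\tilde X_j$ is within $C\varepsilon\sqrt m$ of an orthogonal matrix times
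$$A_{\Lambda_*}U^\top+G^{(\Lambda_*)}P^\perp. \tag{11}$$

Let $\pi_\Lambda=\mathbb P(\Lambda_*=\Lambda)$. Given $\Lambda_*=\Lambda$, the matrix $G^{(\Lambda)}$ has density at most $1/\pi_\Lambda$ with respect to Gaussian measure. Lemma 3, in dimension $m_jp$, gives a standard Gaussian matrix $G^*$, independent of $\Lambda_*$, with
$$\mathbb E\exp\big(\|G^*-G^{(\Lambda_*)}\|_F^2/12\big)\le\sum_\Lambda\pi_\Lambda^{2/3}\le|\mathcal L|^{1/3}.$$
Outside an event of probability $e^{-r}$, it follows that
$$\|G^*-G^{(\Lambda_*)}\|^2\le4\log|\mathcal L|+12r\le C\varepsilon^2m .$$

**Step 3: the Gaussian block.** Put $\Lambda'=\bar S$ in case (a) and $\Lambda'=\Lambda_*$ in case (b). Then $\|\Lambda'\|\le Cm$ and $\|\Lambda'^{1/2}-\Lambda_*^{1/2}\|\le C\varepsilon\sqrt m$.

Draw an independent standard Gaussian $\Gamma\in\mathbb R^{m_j\times r}$. Write $\Gamma=QA_{\Gamma^\top\Gamma}$, where the orthogonal matrix $Q$ is a function of $\Gamma$. Define
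$$Y_j=m_j^{-1/2}\,\Gamma\Lambda'^{1/2}U^\top+QG^*P^\perp.$$
Given $\Lambda_*$, the matrices $\Gamma$ and $QG^*$ are independent and standard Gaussian. So the rows of $Y_j$ are i.i.d. $N(0,\Xi_j)$, with $\Xi_j=U\Lambda'U^\top/m_j+P^\perp$. We have $\operatorname{rank}(\Xi_j-I)\le r$, and $\Xi_j=I$ in case (a).

Outside an event of probability $e^{-r}$, the singular values of $\Gamma$ are within $C\sqrt r$ of $\sqrt{m_j}$. Then $Q^\top Y_j$ is within $C\varepsilon\sqrt m$ of (11), which proves (9).

**Step 4: assembling the blocks.** Let $\mathcal H_{j-1}$ be generated by everything constructed before block $j$, together with the target $\Lambda_*$ of block $j$. Let $\mathcal H_J$ contain everything. With this filtration, $Y$ is a $J$-round Gaussian design. In case (a), its entries are therefore i.i.d. $N(0,1)$.

By (10), $\sum_jm_j\Xi_j$ is within $C\varepsilon^2n$ of $\sum_t\mathbb E_{t-1}\tilde x_t\tilde x_t^\top$. By (4), the latter is within $C\varepsilon n$ of $\sum_t\Sigma_t$. The total failure probability is at most $(5J+1)e^{-r}\le e^{-s}$. ∎
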